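\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\ACal{\mathcal{A}}
\newcommand\CCal{\mathcal{C}}
\newcommand\ECal{\mathcal{E}}
\newcommand\dd{\,\mathrm{d}}

\begin{document}

\title{One linear piecewise constant feedback is nearly LQ-optimal for all
noise-free, norm-bounded, time-invariant linear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the min-max linear-quadratic problem for uncertain linear time-invariant plants
under piecewise constant feedback from noise-free output samples. The plant has $m$ inputs
and its matrices obey a known norm bound. Its order is arbitrary, and it need not be
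controllable or observable. For a finite-horizon cost with constant input and output weights,
we construct one \emph{linear} time-varying controller, with $m$ states and $N$ suitably timed
updates, whose cost exceeds the optimal cost of \emph{every} such plant by at most
$N^{-2+o(1)}|x_0|^2$. With $2m$ states the excess is $O(N^{-2})|x_0|^2$. Provided that the
output weights do not both vanish, the rate $N^{-2}$ cannot be improved even if the plant is
known, and with fewer than $m$ states the worst-case excess of linear sampled-data controllers
stays bounded away from zero. Thus, as $N\to\infty$, the min-max feedback cost of any bounded
family of models tends to the supremum of the individual optimal costs. A periodic version is
stabilizing and nearly optimal on the infinite horizon, for positive definite weights and
uniformly stabilizable and detectable plants.
\end{abstract}

\section{Introduction}

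A multi-model system is a family of candidate plants, one of which is the actual one. The
min-max linear-quadratic (LQ) problem asks for the control that makes the largest cost in the
family as small as possible~\cite{BP}. When the controller acts through a network, the input
is piecewise constant and the number of its updates is a resource, along with the memory of
the controller.

Miranda, Casta\~nos and Poznyak~\cite{MCP} solved this problem for a finite family and a given
switching sequence. Their control is linear in a vector that stacks the simulated states of
all the models. It is therefore an open-loop control, generated by a system whose order grows
with the number of models, and they leave open the problem of finding a feedback from the
realized state. Three questions arise. How far can feedback lower the min-max cost? How many
states does the controller need? How many updates?

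Feedback for large model sets is usually adaptive, and hence nonlinear. Examples are the
universal stabilizer of~\cite{Martensson} and the minimax adaptive controller
of~\cite{Rantzer}. For time-invariant controllers in discrete time, memory enlarges the class
of families that linear feedback can stabilize~\cite{ZOS}, and general compact families need
both memory and nonlinearity~\cite{SHW}.

Time-varying linear controllers can do more, as has been known since~\cite{KPT}. The work
closest to ours is that of Miller and coauthors, who obtained nearly optimal LQ performance
with linear periodic controllers. They treat finite sets of plants in~\cite{MR}, compact sets
of first-order plants in~\cite{LM}, and compact sets of controllable and observable
single-input single-output plants of a fixed order in~\cite{Miller}. Two of their ideas are
used below: to alternate a short probing phase with a control phase, and to approximate the
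optimal input by a polynomial in the Markov parameters. To our knowledge, no such result
covers plants of unbounded order, and neither the least order of the controller nor the best
dependence on the number of updates has been determined.

For a \emph{known} plant, the effect of the number $N$ of updates is well understood. Optimal
sampled controls converge to the unrestricted optimum~\cite{BT}, the loss is typically of
order $N^{-2}$, and asymptotically optimal switching sequences are described
in~\cite{BB,Grids}. This is the benchmark against which we measure the price of uncertainty.

\paragraph*{Main Contribution.}
Theorem~\ref{th:main} answers the three questions for time-invariant models, constant weights,
noise-free samples and switching times chosen by the designer. One linear output feedback is
nearly optimal for all plants whose matrices obey a given norm bound, whatever their order.
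If the cost involves the output, the least controller order for which this is possible is
exactly $m$, the number of inputs. With $m$ states the excess cost is at most $N^{-2+o(1)}$,
and with $2m$ states it is at most of order $N^{-2}$, the rate for a known plant.
Theorem~\ref{th:infinite} gives near-optimality on the infinite horizon for uniformly
stabilizable and detectable plants and positive definite weights.

The proof rests on Lemma~\ref{lem:rules}. It shows that the plant can be made to evaluate a
quadratic map of Riccati type, with arbitrarily little input energy and without erasing the
memory of the controller. Such evaluations can be nested to any depth with no additional
states. The idea of computing by reversible additions to a fixed number of registers is due to
Ben-Or and Cleve~\cite{BC}, and limits are used to save a register in~\cite{BIZ}. We then show
that the optimal input is approximated by a short formula, whose size does not depend on the
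order of the plant.

Section~\ref{sec:examples} compares the result with the open-loop solution on two examples.

\section{Problem Formulation}

Fix $m,p\geq1$ and $L,T>0$. A model $\alpha=(A,B,C)$ is a system
\begin{equation}\label{eq:plant}
 \dot x=Ax+Bu\;,\quad y=Cx\;,\quad x(0)=x_0\;,
\end{equation}
with $u\in\RE^m$, $y\in\RE^p$ and $x\in\RE^{n_\alpha}$. We write $|\cdot|$ for the Euclidean
norm, $\|\cdot\|$ for the induced matrix norm and $\|\cdot\|_2$ for the $L^2$ norm. The model
set is
\[
 \ACal_L=\bigl\{(A,B,C)\text{ of any order}:\ \|A\|,\|B\|,\|C\|\leq L\bigr\}\;.
\]
The dependence of matrices on $\alpha$ is left implicit. The columns of $B$ are $B_j$, the
rows of $C$ are $C_i$, and $e_j$ denotes a coordinate vector. The numbers $C_iA^sB_j$ are the
Markov parameters. State feedback is the case $C=I$.

\subsection{Admissible Controls}

A controller of order $q$ with $N$ updates consists of times $0=t_0<\dots<t_N=T$ and of
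matrices $H_k,K_k,F_k,E_k$, none of which depends on $\alpha$ or $x_0$. It acts by
\begin{equation}\label{eq:controller}
\begin{aligned}
 u(t)&=v_k=H_kz_k+K_ky(t_k)\;, && t\in[t_k,t_{k+1})\;,\\
 z_{k+1}&=F_kz_k+E_ky(t_k)\;, && z_k\in\RE^q\;,\quad z_0=0\;.
\end{aligned}
\end{equation}
For $q=0$ this is the memoryless law $v_k=K_ky(t_k)$. Let $\CCal(q,N)$ be the set of
controllers of order $q$ with at most $N$ updates.

\subsection{Problem Statement}

For constant symmetric weights $G\geq0$, $Q\geq0$ and $R>0$, consider
\begin{equation}\label{eq:cost}
 J^\alpha(u)=\frac12y(T)^\top Gy(T)+\frac12\int_0^T\bigl(y^\top Qy+u^\top Ru\bigr)\dd t\;.
\end{equation}
Let $J^\alpha_*$ be its minimum over all square-integrable inputs. This is the cost available
to a designer who knows $\alpha$ and $x_0$ and is not restricted to piecewise constant inputs.
No feedback can do better on the plant $\alpha$. The problem is to estimate the min-max excess
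\[
 \ECal(q,N)=\inf_{\CCal(q,N)}\ \sup_{\alpha\in\ACal_L}\ \sup_{|x_0|\leq1}
 \bigl[J^\alpha(u)-J^\alpha_*\bigr]\;,
\]
where $u$ is the input generated by~\eqref{eq:plant} and~\eqref{eq:controller}.

Throughout, $c$ denotes a positive constant that may change from line to line. It depends only
on $m,p,L,T,G,Q,R$, and never on the model or its order.

We need a few classical facts~\cite{AM}. Let
\[
 -\dot P=A^\top P+PA-PBR^{-1}B^\top P+C^\top QC\;,\quad P(T)=C^\top GC\;,
\]
and let $S(t)=-R^{-1}B^\top P(t)$ be the optimal gain. With $|v|_R^2=v^\top Rv$, every input
satisfies
\begin{equation}\label{eq:square}
 J^\alpha(u)-J^\alpha_*=\frac12\int_0^T|u-Sx|_R^2\dd t\;.
\end{equation}
Comparison with the zero input gives $\|P(t)\|\leq c$, and so $\|S(t)\|\leq c$. Expanding the
cost about the optimal input $u^*$ gives
\begin{equation}\label{eq:convex}
 \frac12\int_0^T|u-u^*|_R^2\dd t\leq J^\alpha(u)-J^\alpha_*\leq c\|u-u^*\|_2^2\;,
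\end{equation}
and the same bounds hold for the problem on $[t,T]$. Let $u^*(s;t,x)$ be the optimal input at
time $s$ when the state at time $t$ is $x$. The optimal state $x^*$ and the costate
$\lambda=Px^*$ solve a linear system with a constant matrix of norm at most $c$. Since
$u^*=-R^{-1}B^\top\lambda$,
\begin{equation}\label{eq:smooth}
 |\partial_s^ju^*(s;t,x)|\leq c^{j+1}|x|\;,\quad j\geq0\;,\quad t\leq s\leq T\;.
\end{equation}

\section{Solution to the Min-Max Feedback Problem}

\subsection{Computing with an unknown plant}

A \emph{program} is a finite list of updates of the form~\eqref{eq:controller}, each with its
holding time. Started from an arbitrary pair $(x,z)$, it produces an input $u$ and a final
pair $(x^+,z^+)$, all linear in $(x,z)$. A \emph{gain} $\Lambda$ assigns to each
$\alpha\in\ACal_L$ a matrix with $n_\alpha$ columns, of uniformly bounded norm.

A gain $\Lambda$ with $q$ rows can be \emph{loaded in $\nu$ updates} if, for every $\eta>0$,
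there is a program with at most $\nu$ updates and duration at most $\eta$ such that
\begin{equation}\label{eq:load}
 |x^+-x|+|z^+-z-\Lambda x|+\|u\|_2\leq\eta\,(|x|+|z|)
\end{equation}
for all $\alpha\in\ACal_L$ and all $x,z$. We call $\eta$ the tolerance. Let $\nu(\Lambda)$ be
the least such $\nu$, or $\infty$ if there is none. Thus $\nu(\Lambda)=0$ exactly when
$\Lambda=0$. Two features of the definition are essential: the number of updates does not
depend on $\eta$, and $\Lambda x$ is \emph{added} to whatever the memory already contains.

\begin{lemma}\label{lem:rules}
Let $\Lambda,\Lambda'$ be gains with $q$ rows. Let $D,E,H,K$ be constant matrices of suitable
sizes, with $D$ invertible. Then
\begin{enumerate}
\item[(a)] $\nu(EC)\leq1$, $\ \nu(\Lambda+\Lambda')\leq\nu(\Lambda)+\nu(\Lambda')\ $ and
 $\ \nu(D\Lambda)=\nu(\Lambda)$;
\item[(b)] $\nu(\Lambda A^j)\leq(j+1)\nu(\Lambda)+j$ for all $j\geq0$;
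\item[(c)] $\nu\bigl(\Lambda B(H\Lambda+KC)\bigr)\leq6\nu(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ and $\Lambda'$ are nonzero and can be loaded. As the tolerance
tends to zero, the transition matrix of a loading program converges, uniformly on $\ACal_L$,
to that of the uniformly bounded map $(x,z)\mapsto(x,z+\Lambda x)$. Its duration and the norm
of $(x,z)\mapsto u$ tend to zero. In any fixed finite concatenation we may therefore compute
as if the loads were exact. Also, a multiplication of $z$ by a constant matrix, before or
after a program, can be absorbed into its first or last update.

(a) One short update with $v=0$ and $z^+=z+Ey$ loads $EC$. Concatenation loads a sum. To load
$D\Lambda$, multiply $z$ by $D^{-1}$, load $\Lambda$, and multiply $z$ by $D$. The reverse
inequality follows with $D^{-1}$ in place of $D$.

(b) Fix $h>0$. Load $(-1)^{j-i}\binom ji h^{-j}\Lambda$ for $i=0,\dots,j$. Between consecutive
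loads insert one update of length $h$, with $v=0$ and $z$ unchanged. With exact loads the
input vanishes and
\[
 x^+=e^{jhA}x\;,\qquad z^+=z+\Lambda\Bigl(\frac{e^{hA}-I}{h}\Bigr)^jx\;.
\]
As $h\to0$ this tends uniformly to $(x,z+\Lambda A^jx)$. So~\eqref{eq:load} is obtained by
choosing first $h$ and then the inner tolerances.

(c) Fix $h>0$ and perform the following operations:
\begin{enumerate}
\item multiply $z$ by $-h$ and load $\Lambda$;
\item make one update of length $h$, with $v=Hz+Ky$ and $z$ unchanged;
\item load $-\Lambda$ and multiply $z$ by $-1/h$.
\end{enumerate}
With exact loads, and in terms of the initial pair $(x,z)$, the input in the second step is
$v=(H\Lambda+KC)x-hHz$. Hence
\[
 x^+=e^{hA}x+\int_0^he^{sA}Bv\dd s\;,\quad
 z^+=z+\Lambda\frac{x^+-x}{h}\;,\quad \|u\|_2=\sqrt h\,|v|\;.
\]
Letting $h\to0$ shows that $\Lambda(A+BH\Lambda+BKC)$ can be loaded in $2\nu(\Lambda)+1$
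updates. Subtracting $\Lambda A$ by means of (a) and (b) brings the total to at most
$4\nu(\Lambda)+2\leq6\nu(\Lambda)$.
\end{proof}

For a gain $\ell$ with one row, put $\nu(\ell)=\nu(e_1\ell)$. By (a), $e_1$ can be replaced by
any nonzero vector of $\RE^q$, so a gain can be loaded row by row. Apply (c) to
$\Lambda=e_1\ell$, first with $(H,K)=(0,e_je_i^\top)$ and then with $(H,K)=(e_je_1^\top,0)$.
This gives
\begin{equation}\label{eq:one}
 \nu\bigl((\ell B_j)C_i\bigr)\leq6\nu(\ell)\;,\qquad
 \nu\bigl((\ell B_j)\ell\bigr)\leq6\nu(\ell)\;.
\end{equation}
If $q\geq2$, take $\Lambda=e_1\ell+e_2\ell'$, $H=e_je_2^\top$ and $K=0$. Then
$\Lambda BH\Lambda=e_1(\ell B_j)\ell'+e_2(\ell'B_j)\ell'$. Removing the last term
by~\eqref{eq:one} gives
\begin{equation}\label{eq:two}
 \nu\bigl((\ell B_j)\ell'\bigr)\leq12\bigl(\nu(\ell)+\nu(\ell')\bigr)\;.
\end{equation}

A linear controller cannot store a function $\varphi(\alpha)$ of the model alone, because its
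memory is linear in $x_0$. We therefore represent scalar functions indirectly, in the form
\begin{equation}\label{eq:scalar}
 \varphi=a+\sum_{j=1}^m\ell_jB_j\;,
\end{equation}
with a constant $a$ and one-row gains $\ell_j$. Let $\sigma(\varphi)$ be the least value of
$1+\sum_j\nu(\ell_j)$ over all such representations. The next lemma shows that these functions
form an algebra, even when the memory is a single number.

\begin{lemma}\label{lem:algebra}
Let $q\geq m$. For functions $\varphi,\psi$ of the form~\eqref{eq:scalar} and constants $a,a'$,
\begin{enumerate}
\item[(a)] $\sigma(a)=1$, $\ \sigma(C_iA^sB_j)\leq2(s+1)\ $ and
 $\ \sigma(a\varphi+a'\psi)\leq\sigma(\varphi)+\sigma(\psi)$;
\item[(b)] $\sigma(\varphi\psi)\leq13m\bigl(\sigma(\varphi)+\sigma(\psi)\bigr)$;
\item[(c)] $\nu(\varphi\,C_iA^s)\leq7(s+1)\sigma(\varphi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:rules}(a) and (b).

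For (b), take minimizing representations $\varphi=a+\sum_j\ell_jB_j$ and
$\psi=a'+\sum_j\ell'_jB_j$. Define
\[
 \ell''_j=\sum_{i=1}^m(\ell_iB_i)\ell'_j\quad\text{if }m\geq2\;,\qquad
 \ell''_1=\frac{(\ell_+B)\ell_+-(\ell_-B)\ell_-}{4}\quad\text{if }m=1\;,
\]
where $\ell_\pm=\ell_1\pm\ell'_1$. In both cases $\sum_j\ell''_jB_j=(\varphi-a)(\psi-a')$.
By~\eqref{eq:two} in the first case and~\eqref{eq:one} in the second,
\[
 \sum_j\nu(\ell''_j)\leq12m\sum_j\bigl(\nu(\ell_j)+\nu(\ell'_j)\bigr)\;.
\]
The claim follows from $\varphi\psi=aa'+\sum_j(a\ell'_j+a'\ell_j+\ell''_j)B_j$.

For (c), the first bound in~\eqref{eq:one} gives $\nu(\varphi C_i)\leq6\sigma(\varphi)$. Now
apply Lemma~\ref{lem:rules}(b).
\end{proof}

Consequently, every $m$-row gain $\sum_{j<d}\Xi_jCA^j$ whose coefficients $\Xi_j$ are
polynomials in the Markov parameters can be loaded. The optimal input is exponentially close
to a gain of this form that needs few updates.

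\begin{lemma}\label{lem:formula}
Let $q\geq m$, $0\leq t<T$ and $t\leq s\leq T$, and let $d\geq2$ be an integer. There is a
gain $\Lambda_{t,s}$ with $m$ rows, each satisfying $\nu\leq\exp(c\log^2d)$, such that
\[
 |\Lambda_{t,s}x-u^*(s;t,x)|\leq c\,(T-t)^{-1/2}e^{-d/c}\,|x|
\]
for all $\alpha\in\ACal_L$ and all $x$.
\end{lemma}

The proof is given in the Appendix.

\subsection{Least order, optimal rate}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider the models $\ACal_L$, the controllers~\eqref{eq:controller} and the
cost~\eqref{eq:cost}. There are positive constants $c_1,c_2,N_0$, depending only on
$m,p,L,T,G,Q,R$, with the following properties. For $N\geq N_0$,
\begin{enumerate}
\item[(i)] $\ECal(m,N)\leq N^{-2}\exp\bigl(c_1(\log\log N)^2\bigr)$;
\item[(ii)] $\ECal(2m,N)\leq c_1N^{-2}$.
\end{enumerate}
If $G+Q\neq0$, there are $2m$ controllable and observable first-order models in $\ACal_L$,
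with a common optimal cost, such that for $x_0=1$ and every $N\geq1$,
\begin{enumerate}
\item[(iii)] on each of them, every piecewise constant input with at most $N$ pieces has excess
 cost at least $c_2N^{-2}$, so that $\ECal(q,N)\geq c_2N^{-2}$ for all $q$;
\item[(iv)] every controller of order $q<m$ has excess cost at least $c_2$ on one of them, so
 that $\ECal(q,N)\geq c_2$ for $q<m$.
\end{enumerate}
\end{theorem}

Since $J^\alpha(u)\geq J^\alpha_*$ for every input, part (i) determines the limiting value of
the min-max feedback problem.

\begin{corollary}\label{cor:minmax}
Let $\ACal\subset\ACal_L$ be a nonempty family of models of a common order, finite or
infinite. For every $x_0$,
\[
 \lim_{N\to\infty}\ \inf_{\CCal(m,N)}\ \sup_{\alpha\in\ACal}J^\alpha(u)
 =\sup_{\alpha\in\ACal}J^\alpha_*\;.
\]
No feedback, linear or nonlinear, has a smaller worst-case cost.
\end{corollary}

\begin{remark}
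In~\cite{MCP} the switching sequence is prescribed. For fixed matrices
in~\eqref{eq:controller}, the cost is continuous in $t_1,\dots,t_{N-1}$, uniformly over
$\ACal_L$ and $|x_0|\leq1$. So, for each $\varepsilon>0$, any prescribed sequence of
sufficiently small mesh supports a controller of order $m$ with excess at most
$\varepsilon|x_0|^2$: move each update to a nearby point of the sequence, and make no update
at the other points. The rates in (i) and (ii) are proved only for switching times chosen by
the designer.
\end{remark}

\begin{remark}
No controllability is assumed. Disturbances generated by an unknown autonomous linear system
are therefore covered, provided that the augmented plant lies in $\ACal_L$ and $x_0$ includes
the state of that system. In this case $J^\alpha_*$ is the optimal cost with the whole
disturbance known in advance.
\end{remark}

The proof of the theorem uses the following elementary estimate.

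\begin{lemma}\label{lem:block}
Let $I=[t,t+\tau]\subset[0,T]$ with $\tau\leq1$, and write $u^*=u^*(\cdot\,;t,x(t))$. If
$\|u-u^*\|_{L^2(I)}\leq\gamma\sqrt\tau\,|x(t)|$, then
\[
 \sup_{s\in I}|x(s)-x(t)|\leq c(1+\gamma)\tau|x(t)|\;,\qquad
 \int_I|u-Sx|_R^2\dd s\leq c\gamma^2\tau|x(t)|^2\;.
\]
\end{lemma}

\begin{proof}
Let $x^*$ be the state driven by $u^*=Sx^*$. On $I$ we have $|x^*-x(t)|\leq c\tau|x(t)|$.
Variation of constants and the Cauchy--Schwarz inequality give
$|x-x^*|\leq c\gamma\tau|x(t)|$. Finally, $u-Sx=(u-u^*)-S(x-x^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Divide $[0,T]$ into $M$ blocks of length $\tau=T/M$, where $M$ is large and $\tau\leq1/2$. The
initial time $t$ of any block satisfies $T-t\geq\tau$. Taking for $d$ a sufficiently large
multiple of $\log M$ therefore makes the error in Lemma~\ref{lem:formula} at most $\tau^2|x|$.
Any $2m$ of the resulting rows can be loaded in at most
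\[
 \nu_M=\exp\bigl(c(\log\log M)^2\bigr)
\]
updates.

(i) On the block $[t,t+\tau]$ the controller proceeds as follows.
\begin{enumerate}
\item Multiply $z$ by zero. This is absorbed into the next update.
\item Load $\Lambda_{t,t}$ with tolerance $\eta=\tau^5$.
\item Hold $v=z$ until the time $t+\tau$.
\end{enumerate}
Let $u^*=u^*(\cdot\,;t,x(t))$. By~\eqref{eq:load} and~\eqref{eq:smooth}, the $L^2$ norm of
$u-u^*$ during the load is at most $(\eta+c\sqrt\eta)|x(t)|\leq c\tau^{5/2}|x(t)|$. During the
hold, $|u-u^*|\leq(\eta+\tau^2+c\tau)|x(t)|$. So Lemma~\ref{lem:block} applies with
$\gamma=c\tau$.

Its first estimate gives $|x(t+\tau)|\leq(1+c\tau)|x(t)|$, and hence $|x|\leq c|x_0|$ at all
block boundaries. Summing its second estimate and using~\eqref{eq:square}, we obtain
\begin{equation}\label{eq:total}
 J^\alpha(u)-J^\alpha_*\leq c\gamma^2|x_0|^2\;.
\end{equation}
The excess is thus at most $cM^{-2}|x_0|^2$, with at most $M(\nu_M+1)$ updates. The choice
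$M=\lfloor N/(\nu_N+1)\rfloor$ proves (i).

(ii) Write $z=(z',z'')$ with $z',z''\in\RE^m$. In step 2, load $\Lambda_{t,t}$ into $z'$ and
$\Lambda_{t,t+\tau}$ into $z''$, with overall tolerance $\tau^5$. In step 3, divide the rest
of the block into $M$ equal pieces. On the piece that starts at time $s$, keep $z$ unchanged
and hold
\[
 v=z'+\frac{s-t}{\tau}(z''-z')\;.
\]
By~\eqref{eq:smooth}, linear interpolation of $u^*$ on the block has error at most
$c\tau^2|x(t)|$. Holding over one piece adds at most $c(\tau/M)|x(t)|\leq c\tau^2|x(t)|$. The
errors in $z'$ and $z''$ are at most $(\eta+\tau^2)|x(t)|$, and the bound during the load is
unchanged. So~\eqref{eq:total} holds with $\gamma=c\tau^2$, and the excess is at most
$cM^{-4}|x_0|^2$. For large $M$ there are at most $M(\nu_M+M)\leq2M^2$ updates. Take
$M=\lfloor\sqrt{N/2}\rfloor$.

For the lower bounds, choose a unit vector $\xi\in\RE^p$ with $\xi^\top(G+Q)\xi>0$. Put
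$\beta=L/\|R^{1/2}\|$ and consider the first-order models
\[
 A=L\;,\quad B=\pm\beta e_j^\top R^{1/2}\;,\quad C=L\xi\;,\qquad j=1,\dots,m\;,
\]
with $x_0=1$. All of them have $BR^{-1}B^\top=\beta^2$. They therefore share the function $P$,
the optimal cost and the optimal state $x^*>0$. No input has zero cost from a nonzero state at
a time $t<T$, so $P(t)>0$ there. Hence $\lambda=Px^*$ satisfies, on $[0,T)$,
\[
 \lambda>0\;,\qquad \dot\lambda=-L\lambda-L^2(\xi^\top Q\xi)x^*<0\;.
\]
The optimal inputs are $u^*_{j,\pm}=\mp\beta\lambda R^{-1/2}e_j$.

(iii) Let $b>0$ be the minimum of $\beta|\dot\lambda|$ on $[0,T/2]$. The function
$f=e_j^\top R^{1/2}u^*_{j,\pm}$ satisfies $|f(s)-f(s')|\geq b|s-s'|$ there. On a subinterval
of length $h$ on which $u$ is constant,
\[
 \int|u-u^*_{j,\pm}|_R^2\dd s\geq\frac1{2h}\iint\bigl(f(s)-f(s')\bigr)^2\dd s\dd s'
 \geq\frac{b^2h^3}{12}\;.
\]
The interval $[0,T/2]$ is partitioned into at most $N$ such subintervals, so
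$\sum h^3\geq(T/2)^3N^{-2}$. Now use~\eqref{eq:convex}.

(iv) Fix a controller of order $q<m$. Let $u_{j,\pm}$ be the inputs it generates on these
models, and let $\Delta$ be the largest excess cost. By~\eqref{eq:convex},
$\|u_{j,\pm}-u^*_{j,\pm}\|_2^2\leq c\Delta$, so each state stays within $c\sqrt\Delta$ of
$x^*$. Either $\Delta$ exceeds a fixed positive constant, and we are done, or all $2m$ states
are positive on $[0,T]$. Assume the latter.

Since $q<m$, there is a unit vector $w_k\in\RE^m$ with $w_k^\top H_k=0$. On $[t_k,t_{k+1})$,
\[
 w_k^\top u=L\,(w_k^\top K_k\xi)\,x(t_k)\;,
\]
which has the same sign for all the models. However, $w_k^\top u^*_{j,+}=-w_k^\top u^*_{j,-}$.
At each time, one of these two models therefore has
$|w_k^\top(u-u^*)|\geq|w_k^\top u^*|$. Hence
\[
 \beta^2\lambda^2\,(w_k^\top R^{-1/2}e_j)^2\leq\sum_\pm|u_{j,\pm}-u^*_{j,\pm}|^2\;.
\]
Summing over $j$ and integrating gives
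$\beta^2\|R\|^{-1}\int_0^T\lambda^2\dd t\leq c\Delta$, which proves (iv).
\end{proof}

\subsection{Infinite horizon}

Let $Q>0$ and $R>0$. Put
\[
 J^\alpha_\infty(u)=\frac12\int_0^\infty(y^\top Qy+u^\top Ru)\dd t\;,
\]
and let $J^\alpha_{\infty,*}$ be its infimum. For $\kappa\geq1$, let $\ACal_{L,\kappa}$ be the
set of models in $\ACal_L$ for which there are matrices $D_1,D_2$ of norm at most $\kappa$,
depending on the model, such that
\[
 \|e^{t(A+BD_1)}\|\leq\kappa e^{-t/\kappa}\;,\qquad
 \|e^{t(A+D_2C)}\|\leq\kappa e^{-t/\kappa}\;,\qquad t\geq0\;.
\]
The order is again unrestricted. Every compact set of stabilizable and detectable models of a
given order lies in some $\ACal_{L,\kappa}$, because such bounds persist locally, with a larger
$\kappa$, and a finite cover can be taken.

\begin{theorem}\label{th:infinite}
Let $Q>0$ and $R>0$. For all $L$, $\kappa$ and $\varepsilon>0$ there is a periodic
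controller~\eqref{eq:controller} of order $m$, with finitely many updates per period, that
stabilizes all models in $\ACal_{L,\kappa}$ exponentially, with common constants, and satisfies
\[
 J^\alpha_\infty(u)\leq J^\alpha_{\infty,*}+\varepsilon|x_0|^2
\]
for all $\alpha\in\ACal_{L,\kappa}$ and all $x_0$.
\end{theorem}

\begin{proof}
In this proof $c$ depends only on $m,p,L,\kappa,Q,R$. Let $P_\infty$ be the stabilizing
solution of the algebraic Riccati equation, so that
$J^\alpha_{\infty,*}=\frac12x_0^\top P_\infty x_0$, and let $S_\infty=-R^{-1}B^\top P_\infty$.
Comparison with $u=D_1x$ gives $\|P_\infty\|\leq c$. Writing the plant as
$\dot x=(A+D_2C)x+Bu-D_2y$ shows that, for every input and every $\theta>0$,
\begin{equation}\label{eq:detect}
 \int_0^\theta|x|^2\dd t\leq c|x_0|^2+c\int_0^\theta(y^\top Qy+u^\top Ru)\dd t\;.
\end{equation}

We first approximate $S_\infty$. Let $\frac12x_0^\top P_\theta x_0$ be the optimal cost on
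$[0,\theta]$ with $G=0$, so that $P_\theta\leq P_\infty$. By~\eqref{eq:detect}, the optimal
trajectory for this horizon satisfies $|x(s)|^2\leq c|x_0|^2/\theta$ at some time
$s\leq\theta$. Switching to the feedback $S_\infty$ at that time shows that
$P_\infty\leq P_\theta+(c/\theta)I$. Fix a small $\tau>0$. Choose $\theta$ large, and then
apply Lemma~\ref{lem:formula} with $T=\theta$, $G=0$, $t=s=0$ and $d$ large. This gives a gain
$\Lambda$ with $\nu(\Lambda)<\infty$ and $\|\Lambda-S_\infty\|\leq\tau$ on $\ACal_{L,\kappa}$.

On every block of length $\tau$, the controller clears $z$, loads $\Lambda$ with tolerance
$\tau^5$, and holds $v=z$. The proof of Lemma~\ref{lem:block} uses only a bound on the optimal
gain, so it applies to $S_\infty$. As in part (i) above, it applies with $\gamma=c\tau$. For
small $\tau$ it gives, on each block $I=[t,t+\tau]$,
\begin{equation}\label{eq:local}
 \tau|x(t)|^2\leq4\int_I|x|^2\dd s\;,\qquad
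 \int_I|u-S_\infty x|_R^2\dd s\leq c\tau^2\int_I|x|^2\dd s\;.
\end{equation}
Completing the square with $P_\infty\geq0$ now yields, for every integer $j\geq1$,
\[
 \int_0^{j\tau}(y^\top Qy+u^\top Ru)\dd t\leq
 x_0^\top P_\infty x_0+c\tau^2\int_0^{j\tau}|x|^2\dd t\;.
\]
For small $\tau$, this and~\eqref{eq:detect} imply $\int_0^\infty|x|^2\dd t\leq c|x_0|^2$. The
excess cost is therefore at most $c\tau^2|x_0|^2$, and we choose $c\tau^2\leq\varepsilon$.

Finally, $z$ is cleared in each period, so the same bound holds from every block boundary:
$U_j:=\int_{j\tau}^\infty|x|^2\dd t\leq c|x(j\tau)|^2$. By~\eqref{eq:local},
\[
 U_j-U_{j+1}\geq\frac\tau4|x(j\tau)|^2\geq\frac\tau cU_j\;.
\]
Thus $U_j$, and with it $|x(j\tau)|^2$, decays geometrically, uniformly in $\alpha$. Once the
memory has been cleared, all signals within a period are bounded by a fixed multiple of
$|x(j\tau)|$. This proves exponential stability.
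\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\dot x=bu$ and $y=x$, with $b\in\{-1,1\}$, $G=Q=R=1$ and $x_0=1$. Here $P\equiv1$, the
optimal feedback is $u=-bx$, and both optimal costs equal $1/2$. In open loop the average of
the two costs is minimized by $u=0$, so the min-max cost is $(1+T)/2$.

Take blocks of length $\tau=T/M\leq1$, with two updates each. At the initial time $t$ of a
block, store $z=y$ and hold $v=y$ for a time $\eta$. Then hold $v=(z-y)/\eta$, which equals
$-bx(t)$. As $\eta\to0$, the state at the $j$-th block boundary tends to $(1-\tau)^j$.
By~\eqref{eq:square}, the excess cost of both models tends to
\[
 \frac{\tau^3}{6}\sum_{j<M}(1-\tau)^{2j}\leq\frac{\tau^2}{6}\;.
\]
A linear controller with one state thus brings the min-max cost from $(1+T)/2$ arbitrarily
close to $1/2$.
\end{example}

\begin{example}
Example~2 of~\cite{MCP} has four time-invariant second-order models, one input and constant
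weights. The open-loop min-max control reported there costs $3688.1$ on each model. The
individual optima reported for the same switching sequence are
\[
 2384.4\;,\quad570.77\;,\quad381.16\;,\quad485.76\;.
\]
These are upper bounds for the four values $J^\alpha_*$. By Theorem~\ref{th:main}, for every
$\varepsilon>0$ a linear feedback with one state and sufficiently many updates keeps all four
costs below these values plus $\varepsilon$. Its design uses no information about the four
models beyond a norm bound.
\end{example}

\section{Conclusions}

For norm-bounded time-invariant plants and noise-free samples, linear feedback removes the
whole cost of model uncertainty in the finite-horizon LQ problem as the number of updates
grows. When the cost involves the output, the least controller order is the number of inputs,
regardless of the number and the order of the models. With twice as many states, the excess
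cost decays at the rate $N^{-2}$ of a known plant.

These statements concern what is achievable in principle. The number $N$ counts updates, and we
give no bound on word length or on the shortest holding time. The construction uses very short
intervals and large coefficients, so it is sensitive to measurement noise. Time-varying
models, which~\cite{MCP} allows, are not covered. It remains open whether $m$ states suffice
for the exact rate $N^{-2}$, and what linear feedback can achieve at a prescribed noise level.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Shift time so that the problem is posed on $[0,\theta]$, where $\theta=T-t$, with initial
state $x$, optimal input $u^*$ and $s\in[0,\theta]$. All constants below are uniform in
$\theta\leq T$, $s$ and $d$.

\emph{A finite-dimensional problem.}
Let $\mathcal P$ be the space of $\RE^m$-valued polynomials of degree less than $d$. Let
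$\pi_1,\dots,\pi_{md}$ be a basis of $\mathcal P$ that is orthonormal for
$\int_0^\theta u^\top Ru'$. Put $f(\cdot)=Ce^{(\cdot)A}$, $g=fB$ and
\[
 \langle y,y'\rangle=y(\theta)^\top Gy'(\theta)+\int_0^\theta y^\top Qy'\;.
\]
The output is $y=fx+g*u$, where $*$ is causal convolution. Up to a term independent of
$\omega$, the cost of $u=\sum_i\omega_i\pi_i$ is
$\frac12\omega^\top(I+W)\omega+\omega^\top Vx$, where
\[
 W_{ij}=\langle g*\pi_i,g*\pi_j\rangle\;,\qquad (Vx)_i=\langle g*\pi_i,fx\rangle\;.
\]
Here $W\geq0$. The minimizer $u_{\mathcal P}$ over $\mathcal P$ has coefficients
$-(I+W)^{-1}Vx$.

Let $\bar u\in\mathcal P$ be the Taylor polynomial of $u^*$ at zero. From~\eqref{eq:smooth} and
$a^d/d!\leq e^{ea}e^{-d}$ we get $\sup|\bar u-u^*|\leq ce^{-d}|x|$. The cost of
$u_{\mathcal P}$ is no larger than that of $\bar u$, so~\eqref{eq:convex} gives
\begin{equation}\label{eq:galerkin}\tag{A.1}
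 \|u_{\mathcal P}-\bar u\|_2\leq ce^{-d}|x|\;.
\end{equation}

\emph{A polynomial formula.}
Define $\hat W$ and $\hat V$ in the same way as $W$ and $V$, with $f$ and $g$ replaced by their
Taylor polynomials of degree less than $d$. These polynomials differ from $f$ and $g$ by at
most $ce^{-d}$ on $[0,\theta]$. Since $\sup|g*u|\leq\sqrt T\,\sup\|g\|\,\|u\|_2$ for any
kernel $g$, and the basis is orthonormal,
\[
 \hat W\geq0\;,\quad\|\hat W\|+\|\hat V\|\leq c\;,\quad
 \|W-\hat W\|+\|V-\hat V\|\leq ce^{-d}\;.
\]
Choose a constant $\rho\geq2$, independent of $\alpha$, $\theta$ and $d$, such that
$I+\hat W\leq\rho I$. Put $Z=I-(I+\hat W)/\rho$ and $r=\lceil\log_2d\rceil$. We use the
classical product form of the Neumann series,
\[
 X=\frac1\rho\prod_{i=0}^{r-1}\bigl(I+Z^{2^i}\bigr)=(I+\hat W)^{-1}\bigl(I-Z^{2^r}\bigr)\;.
\]
As $0\leq Z\leq(1-1/\rho)I$ and $2^r\geq d$, we have $\|X-(I+W)^{-1}\|\leq ce^{-d/c}$. Define
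\[
 \hat u=-\sum_i(X\hat Vx)_i\,\pi_i\;,\qquad\Lambda_{t,s}x=\hat u(s)\;.
\]
These estimates and~\eqref{eq:galerkin} give $\|\hat u-\bar u\|_2\leq ce^{-d/c}|x|$.

The normalized Legendre polynomial of degree $j$ on $[0,\theta]$ is bounded by
$\sqrt{(2j+1)/\theta}$. By the Cauchy--Schwarz inequality, every $\pi\in\mathcal P$ thus
satisfies $\sup|\pi|\leq d\,\theta^{-1/2}\|\pi\|_2$. Apply this to $\hat u-\bar u$, add the
bound on $\bar u-u^*$, and absorb the factor $d$ by enlarging $c$. This proves the error
estimate.

\emph{The number of updates.}
Each entry of $\hat W$ is a quadratic form in the $mpd$ Markov parameters $C_iA^jB_k$, $j<d$,
with coefficients independent of the model. By Lemma~\ref{lem:algebra}(a) and (b), the entries
of $Z$ satisfy $\sigma\leq cd^3$. Likewise $\hat V=\sum_{j<d}V_jCA^j$, where the entries of
$V_j$ are linear forms in the same parameters and satisfy $\sigma\leq cd^2$.

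Consider a product of two matrices with inner dimension $md$. If all entries of both factors
satisfy $\sigma\leq\sigma_0$, then those of the product satisfy $\sigma\leq26m^2d\,\sigma_0$.
Repeated squaring therefore gives $\sigma\leq(cd)^{r+3}$ for the entries of each factor of
$X$. Multiplying the $r$ factors gives $\sigma\leq(cd)^{2r+3}$ for the entries of $X$. It
follows that
\[
 \Lambda_{t,s}=\sum_{j<d}\Xi_jCA^j\;,\qquad
 \Xi_j=-\begin{bmatrix}\pi_1(s)&\cdots&\pi_{md}(s)\end{bmatrix}XV_j\;,
\]
where the entries of $\Xi_j$ satisfy $\sigma\leq(cd)^{2r+5}$. Each row of $\Lambda_{t,s}$ is a
sum of $pd$ terms to which Lemma~\ref{lem:algebra}(c) applies. Hence each row satisfies
$\nu\leq(cd)^{2r+7}\leq\exp(c\log^2d)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} V.~G. Boltyanski and A.~S. Poznyak, \emph{The Robust Maximum Principle: Theory
and Applications}, Birkh\"auser, 2012.

\bibitem{MCP} F.~A. Miranda, F.~Casta\~nos and A.~Poznyak, Min-max piecewise constant optimal
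control for multi-model linear systems, arXiv:1412.3861, 2014.

\bibitem{Martensson} B.~M{\aa}rtensson, The order of any stabilizing regulator is sufficient a
priori information for adaptive stabilization, \emph{Systems Control Lett.} 6 (1985).

\bibitem{Rantzer} A.~Rantzer, Minimax adaptive control for a finite set of linear systems,
arXiv:2011.10814, 2020.

\bibitem{ZOS} X.~Zeng, N.~Ozay and M.~Sznaier, Benefits of linear dynamic state feedback in
co-stabilization, arXiv:2609.23692, 2026.

\bibitem{SHW} A.~Shakouri, M.~Heidema and H.~J. van Waarde, Robust stabilization of
discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010, 2026.

\bibitem{KPT} P.~P. Khargonekar, K.~Poolla and A.~Tannenbaum, Robust control of linear
time-invariant plants using periodic compensation, \emph{IEEE Trans. Automat. Control} 30
(1985).

\bibitem{MR} D.~E. Miller and M.~Rossi, Simultaneous stabilization with near optimal LQR
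performance, \emph{IEEE Trans. Automat. Control} 46 (2001).

\bibitem{LM} L.~Luo and D.~E. Miller, Near optimal LQR performance for uncertain first order
systems, \emph{Proc. MTNS}, 2002.

\bibitem{Miller} D.~E. Miller, Near optimal LQR performance for a compact set of plants,
\emph{IEEE Trans. Automat. Control} 51 (2006).

\bibitem{BT} L.~Bourdin and E.~Tr\'elat, Linear-quadratic optimal sampled-data control
problems: convergence result and Riccati theory, arXiv:1604.06350, 2016.

\bibitem{BB} E.~Bini and G.~M. Buttazzo, The optimal sampling pattern for linear control
systems, \emph{IEEE Trans. Automat. Control} 59 (2014).

\bibitem{Grids} Asymptotically optimal sampling grids for bilinear control systems with
application to open quantum systems, arXiv:2612.16753, 2026.

\bibitem{BC} M.~Ben-Or and R.~Cleve, Computing algebraic formulas using a constant number of
registers, \emph{SIAM J. Comput.} 21 (1992).

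\bibitem{BIZ} K.~Bringmann, C.~Ikenmeyer and J.~Zuiddam, On algebraic branching programs of
small width, \emph{J. ACM} 65 (2018).

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic
Methods}, Prentice Hall, 1990.

\end{thebibliography}

\end{document}
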